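# Negative Selection with r-Contiguous Detectors in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A negative selection algorithm draws $n$ random detectors that match no string of a sample $S\subseteq\Sigma^L$, and reports the strings of a monitor set $M\subseteq\Sigma^L$ that these detectors match. For $r$-contiguous detectors on binary strings, Liśkiewicz and Textor showed how to simulate the label of each monitor string in polynomial time by counting detectors. We show that, over every fixed alphabet, the joint distribution of all labels can be sampled exactly in expected time $O((|S|+|M|)L+\log n)$. This is linear in the length of the input, for every $r$ and also for exponentially large $n$.

Our construction also reduces the training time of exhaustive negative selection from $O(|S|Lr)$ to $O(|S|L)$, and it computes a detector sampling distance with linearly many arithmetic operations. In contrast, computing the exact distances of all monitor strings needs almost quadratic time under the $k$-cycle hypothesis.

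**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Artificial Immune Systems, Negative Selection, Exact Sampling

## 1. INTRODUCTION

The immune system learns to recognize pathogens from examples of healthy tissue. It produces T cells with random receptors and discards those that react to the organism itself. Forrest et al. [10] turned this principle into a classifier for strings. Random *detectors* are screened against a sample $S\subseteq\Sigma^L$ of normal strings, and a string from a monitor set $M$ is reported if a surviving detector matches it. Under the classical *$r$-contiguous* rule, two strings match if they agree in $r$ consecutive positions.

A useful detector set can be exponentially large, so efficient algorithms represent it implicitly. Elberfeld and Textor [7] did this for the *exhaustive* case, in which all surviving detectors are used. They later obtained training time $O(|S|Lr)$ and classification time $O(L)$ over fixed alphabets [8]. To our knowledge, these are the best bounds known.

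Liśkiewicz and Textor [12] treated the *non-exhaustive* case of $n$ random detectors. Here a string $m$ is reported with probability $1-(1-\delta(S,m))^n$, where the *detector sampling distance* $\delta(S,m)$ is the fraction of surviving detectors that match $m$. Their Theorem 4 states that $\delta$ is computable in polynomial time for binary $r$-contiguous detectors, and their Corollary 4 turns this into a simulation. Textor [15] subsequently gave conditions under which negative selection with exponentially many detectors has a randomized approximation scheme. Textor, Dannenberg and Liśkiewicz [16] count and sample $r$-contiguous detectors in polynomial time using finite automata, and Schröder, Wortel and Textor [14] added weights to this approach.

Simulation by counting has three limitations. The known compressed representations can be larger than the sample, by a factor $r$ in the case of [8]. The count is repeated for every monitor string. Finally, the simulation in [12] draws the labels independently, although they are correlated through the shared detectors. For instance, if $S=\emptyset$, $M=\Sigma=\{0,1\}$ and $L=r=n=1$, then exactly one string is reported. We remove all three limitations:

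- We represent the detectors as the paths of a graph whose size is linear in the input, for every $r$. This gives exhaustive negative selection with training time $O(|S|L)$ and classification time $O(L)$ (Section 3).

- Our main result, Theorem 3, simulates non-exhaustive negative selection in expected time $O((|S|+|M|)L+\log n)$, with exactly the right joint distribution. The bound counts operations on words of logarithmic length (Section 4).

- One distance $\delta(S,m)$ can be computed with linearly many arithmetic operations, and all distances can be approximated in almost linear time (Sections 4.1 and 4.2). Computing all of them exactly is conditionally hard (Section 4.4). Thus a simulation that first computes the exact distances is unlikely to match our bound.

## 2. BASIC TERMS AND DEFINITIONS

### 2.1 Strings and detectors

Fix an alphabet $\Sigma$ of size $\sigma\ge2$. Constants in $O(\cdot)$ may depend on $\sigma$, whereas $L$ and $r$, with $1\le r\le L$, belong to the input. We write $d[i..e]=d_i\dots d_e$, which is empty for $e=i-1$. Samples contain only negative examples, so we omit their labels.

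**Definition 1.** A detector $d\in\Sigma^L$ *matches* $s\in\Sigma^L$ if $d[i..i+r-1]=s[i..i+r-1]$ for some $i$. The set of detectors matching no string of $S$ is denoted by $D(S)$. If it is nonempty, then
$$\delta(S,m)=\frac{|\{d\in D(S)\mid d\text{ matches }m\}|}{|D(S)|}.$$

### 2.2 Negative selection algorithms

*Exhaustive negative selection* labels $m$ positively if some detector in $D(S)$ matches it, and negatively otherwise. *Sampling negative selection* receives $S$, a nonempty set $M$, and an integer $n\ge1$ in binary. It draws $n$ detectors independently and uniformly from $D(S)$, and labels $m\in M$ positively if and only if one of them matches $m$. This is the algorithm SamplingNegativeSelection of [12]. Its output is undefined if $D(S)=\emptyset$.

### 2.3 Model of computation

The input length is $N=(|S|+|M|)L+\lceil\log_2 n\rceil$, where the last term is dropped if there is no $n$. We use a RAM with words of $O(\log N)$ bits. Arithmetic on words and drawing a random word take constant time, and counters and addresses count as words. We write $\mathrm{Poi}(\lambda)$ for the Poisson distribution with mean $\lambda$.

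### 2.4 Blocks, rows and columns

A *segment* is a word $u$ together with a start $i$ and an end $e$, where $1\le i\le e+1\le L+1$ and $|u|=e-i+1$. A string $d$ *contains* it if $d[i..e]=u$, and we then also write $d[i..e]$ for the segment. Prefixes of a segment $x$ keep its start, suffixes keep its end, and $xa$ is $x$ extended to the right by the letter $a$.

**Definition 2.** Let $\emptyset\ne T\subseteq\Sigma^L$, and let $\mathrm{occ}(x)$ be the set of strings in $T$ that contain the segment $x$. We call $x$ a *block* if $\mathrm{occ}(x)\neq\emptyset$. A block is *short* if its length is less than $r$, and it is a *window* if its length is $r$. The *row* $(i,X)$ consists of the blocks $x$ with start $i$ and $\mathrm{occ}(x)=X$. The *column* $(e,X)$ consists of those with end $e$ and $\mathrm{occ}(x)=X$. Only nonempty rows and columns are considered. The *head* of a row is its shortest block.

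The blocks with start $i$ are the nodes of the trie of the strings $t[i..L]$, $t\in T$. Merging every node that has exactly one child with that child gives the *row tree*, whose nodes are the rows with start $i$. It has fewer than $2|T|$ nodes, each with at most $\sigma$ children. Reading from right to left gives a *column tree* for every end $e$. Hence there are $O(|T|L)$ rows, columns and windows.

Number the strings of $T$. Two sets in the same tree are disjoint or nested, so the row $(i,X)$ is identified by its *key* $(\min X,|X|,i)$. The key of a column is $(\min X,|X|,e)$. For a column $(e,X)$ with $e<L$, we put $X_a=\{t\in X\mid t_{e+1}=a\}$.

## 3. EXHAUSTIVE NEGATIVE SELECTION

### 3.1 The window graph

We start from a positional Aho–Corasick automaton [1], in the spirit of the prefix trees with failure links in [8]. Its states are the short blocks, of which there can be $\Theta(|T|Lr)$. We replace them by rows and columns, which are positional versions of the substring equivalence classes of Blumer et al. [3]. That substrings with the same occurrences form a staircase of rows and columns is known in the folklore as the "basic substring structure".

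The following lemma connects rows to columns with few edges. It refines the folklore two-stack method for sliding sums so that the paths are also short.

**Lemma 1.** *Let $R_1,\dots,R_p,C_1,\dots,C_q$ be vertices, and let $1\le a_j\le b_j\le q$, where $(a_j)$ and $(b_j)$ are nondecreasing. In time $O(p+q)$ one can add vertices and edges to obtain an acyclic graph of outdegree at most 3 with the following properties. No edge enters an $R_j$ or leaves a $C_l$. If $a_j\le l\le b_j$, there is exactly one path from $R_j$ to $C_l$, and it has at most $l-a_j+2$ edges. Otherwise there is no such path.*

*Proof.* An *ascending chain* on an interval $I$ has new vertices $u_l$ for $l\in I$, edges $u_l\to C_l$, and edges $u_l\to u_{l+1}$ within $I$. A *descending chain* has edges $u_l\to u_{l-1}$ instead of the latter.

Group the indices greedily. If $j_0$ is the first remaining index, let $c=b_{j_0}$, and form a group from all $j\ge j_0$ with $a_j\le c$. Then $a_j\le c\le b_j$ throughout the group. Let $b$ be the largest $b_j$ in the group. Create an ascending chain on $[a_{j_0},c]$. For each $s\ge0$ with $2^s\le b-c$, also create an ascending chain on $[c+1,c+2^s]$ and a descending chain on $[c+2^s+1,\min\{b,c+2^{s+1}\}]$.

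Each $R_j$ in the group enters the first chain at $a_j$. If $2^s\le b_j-c<2^{s+1}$, it also enters the ascending chain for $s$ at $c+1$. If moreover $b_j>c+2^s$, it enters the descending chain for $s$ at $b_j$. The intervals reached through these chains partition $[a_j,b_j]$. The length bound is immediate on ascending chains. On the descending chain it follows from $b_j-l<2^s<l-c\le l-a_j$.

The chains of a group have size $O(b-a_{j_0}+1)$. Let $c^-$ and $c^+$ be the values of $c$ in the previous and next group, or $0$ and $q$ if these groups do not exist. Then $c^-<a_{j_0}$ and $b\le c^+$. Hence the sizes sum to $O(q)$. ∎

Below, graphs may have parallel edges, and a *full path* is a path from the source to the sink.

**Theorem 1.** *Given $T\neq\emptyset$ and $r$, one can construct in time $O(|T|L)$ an acyclic graph $G_T$ with a source, a sink, and a distinct vertex for every window, such that:*

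1. *the full paths are in bijection with $\Sigma^L$;*
2. *the path of $d$ visits a window if and only if $d$ contains it;*
3. *every full path has at most $3L+3$ edges.*

*The construction also lists the window vertices of each $t\in T$.*

*Proof.* For a string $d$, let the *state* $z_e$ be the longest short block with end $e$ that $d$ contains. Let $x=z_e$ and $a=d_{e+1}$. Every nonempty block of length at most $r$ that $d$ contains and that ends at $e+1$ has the form $ya$, where $y$ is a suffix of $x$. So $z_{e+1}$ is the longest suffix of $xa$ that is a short block. There are three kinds of transitions:

- *Extension:* $xa$ is a short block, and $z_{e+1}=xa$.
- *Match:* $xa$ is a window, and $z_{e+1}$ is $xa$ without its first letter.
- *Failure:* $xa$ is not a block.

The windows contained in $d$ are exactly those of its matches.

*Claim 1.* Whether $x$ fails on $a$, and the state reached if it does, depend only on $a$ and the column $(e,X)$ of $x$. That state is the head of a row.

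*Proof.* Failure means $X_a=\emptyset$. If $T_a=\emptyset$, the new state is an empty block, which is a head. Otherwise let $(e,Y)$ be the lowest ancestor of $(e,X)$ with $Y_a\neq\emptyset$. The suffixes of $x$ outside its own column are exactly the blocks in the proper ancestors of that column. Thus the new state is $ya$, where $y$ is the longest block of $(e,Y)$. Since $X\subseteq Y$ is nonempty and disjoint from $Y_a$, we have $\mathrm{occ}(ya)=Y_a\ne Y=\mathrm{occ}(y)$. So $ya$ is a head, which proves the claim.

Define a graph $H$ whose vertices are the rows with a short head, the columns, the windows, and a sink. The source is the row $(1,T)$. The edges are as follows.

- (E1) Each row has an edge to each of its children that has a short head.
- (E2) For each short block, there is an edge from its row to its column.
- (E3) For each window $xa$, there is an edge from the row of $x$ to $xa$.
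- (E4) Let $w$ be a window and $x$ its suffix of length $r-1$. Then $w$ has an edge to the column of $x$ and to every window $xa$.
- (E5) A column with end $e<L$ has one edge for each letter on which it fails, leading to the row given by Claim 1. A column with end $L$ has an edge to the sink.

*Claim 2.* The graph $H$ has properties 1 and 2.

*Proof.* Strings in $\Sigma^L$ correspond bijectively to sequences of $L$ transitions from $z_0$. Cut such a sequence after every match and every failure. Each piece consists of zero or more extensions, closed by a match, a failure, or the end of the string. Likewise, cut a full path after every edge that enters a window or leaves a column. We pair these pieces inductively.

The first piece, and every piece after a failure, starts in the head $h$ of a row $R$. Its extensions amount to choosing a short block $x$ with prefix $h$. Equivalently, we choose a path of (E1) edges from $R$ and a short block $x$ in its last row. Closing the piece by a match corresponds to an (E3) edge for $x$. Closing it in any other way corresponds to the (E2) edge of $x$ followed by an (E5) edge.

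A piece after the match of $w$ starts in a state of length $r-1$, so it has no extensions. Closing it by a match corresponds to an (E4) edge from $w$ to a window. Closing it otherwise corresponds to the (E4) edge to a column followed by an (E5) edge.

In each case the choices correspond one to one, and they end at the vertex from which the next piece starts, or at the sink. Window vertices are entered exactly at matches. This proves the claim.

Only the (E2) edges can be too numerous. Sort the rows with a short head lexicographically by their keys, and do the same for the columns.

*Claim 3.* The (E2) neighbours of each row form an interval of columns, and both endpoints of these intervals are nondecreasing along the rows.

*Proof.* Fix $t=\min X$ and $s=|X|$. For $e\ge i-1$, let $\nu(i,e)=|\mathrm{occ}(t[i..e])|$. This is nondecreasing in $i$ and nonincreasing in $e$. The short blocks of the row $(i,X)$ are the $t[i..e]$ with $e_0(i)\le e\le e_1(i)$, where
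$$e_0(i)=\min\{e\ge i-1\mid\nu(i,e)\le s\},$$
$$e_1(i)=\min\bigl\{i+r-2,\ \max\{e\ge i-1\mid \nu(i,e)\ge s\}\bigr\}.$$
Their columns have the consecutive keys $(t,s,e)$. Both $e_0$ and $e_1$ are nondecreasing in $i$ by the monotonicity of $\nu$. Different pairs $(t,s)$ appear in the same order among rows and columns. This proves the claim.

We obtain $G_T$ by using Lemma 1 in place of the (E2) edges. This preserves properties 1 and 2.

Define the *level* of a column or window as its end, that of a row as the end of its head, and that of the sink as $L+1$. No edge of $H$ lowers the level. Every edge that does not enter a column raises it, including all edges that leave a column. So $H$ and $G_T$ are acyclic, and a full path visits at most $L+1$ columns. An (E2) edge that raises the level by $\Delta$ is replaced by at most $\Delta+2$ edges. Hence a full path has at most $(L+1)+2(L+1)$ edges.

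It remains to bound the construction time. We build the trees position by position, as in the positional Burrows–Wheeler transform [6]. To obtain the row tree for $i$, take one copy of the tree for $i+1$ for each letter $a$ and restrict it to the strings with $t_i=a$. Attach the nonempty copies to a new root, and merge nodes having one child with that child. Leaves store their sets of strings. Every node stores its key and the range of ends of its blocks. This takes time $O(|T|)$ per position. Column trees are built symmetrically.

For each letter $a$, a bottom-up pass through a column tree finds all values $\min X_a$ and $|X_a|$. A top-down pass then finds the ancestors of Claim 1, and thus the keys of all (E5) targets. One traversal of each tree finds, for every $t$, the nodes holding its blocks of lengths $r-1$ and $r$ at that position. A row holds at most one block of each length, so this identifies the windows and gives (E3) and (E4). Finally, $O(|T|L)$ keys with entries of size $O(|T|+L)$ must be sorted and converted into pointers. Radix sort does this in time $O(|T|L)$. The (E2) edges are never listed. ∎

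### 3.2 Training and classification

If $M$ is known in advance, exhaustive negative selection is a reachability problem in $G_{S\cup M}$. The next theorem does not need to know $M$ during training.

**Theorem 2.** *For $S\ne\emptyset$, one can build in time $O(|S|L)$ a data structure that returns the label of any $m\in\Sigma^L$ under exhaustive negative selection in time $O(L)$. Both algorithms are deterministic.*

*Proof.* Let $T=S$. Call a string of length at most $L$ *clean* if it contains no window. Call a segment with end $e$ *live* if some clean string of length $e$ contains it. Prefixes and suffixes of live segments are live.

*Claim 1.* If $m[i..i+r-1]$ is not a window, then it is live if and only if all its prefixes that are blocks are live.

*Proof.* Necessity is clear. For sufficiency, let $m[i..e]$ be the longest such prefix, so $e<i+r-1$. Take a clean string of length $e$ containing it, and append $m[e+1..i+r-1]$. A new window would start at or before $i$ and end after $e$. Then $m[i..e+1]$ would be a block, a contradiction.

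*Claim 2.* In time $O(|S|L)$ we can compute, for every column $C=(e,X)$, the start $\lambda(C)$ of the longest live suffix of the longest block of $C$. Here $\lambda(C)=e+2$ if there is no live suffix.

*Proof.* Call a short block *reachable* if it is the last state of a clean string. By the pairing of pieces in the proof of Theorem 1, this holds if and only if its row can be reached from the source without visiting a window. A block is live if and only if it is a suffix of a reachable block.

Let $\rho(C)$ be the least start of a reachable block in $C$ or a descendant of $C$, or $\infty$ if there is none. We compute it by propagating the minimum start of reachable rows through the chains of Lemma 1, and then up the column trees. A block of $C$ is live if and only if its start is at least $\rho(C)$. If $\rho(C)<\infty$, then $\lambda(C)$ is therefore the maximum of $\rho(C)$ and the start of the longest block of $C$. Otherwise $\lambda(C)$ is inherited from the parent, or is $e+2$ at the root. This proves the claim.

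Given $m$, we compute its states $z_0,\dots,z_L$, each represented by its start and its column $C_e$. Each transition takes constant time, using tables built as in Theorem 1. Indeed, a block $xa$ lies in the column $(e+1,X_a)$, deleting its first letter leads to that column or its parent, and failure targets depend only on the column and the letter.

The short blocks with end $e$ that $m$ contains are the suffixes of $z_e$. Those that are not live have their starts in the interval $[\mathrm{start}(z_e),\lambda(C_e)-1]$. We form the union of these $L+1$ intervals in time $O(L)$ with a difference array. By Claim 1, $m[i..i+r-1]$ is live if and only if it is not a window and $i$ is outside this union.

The same procedure on the reversed strings tells us which segments $m[i..i+r-1]$ extend to position $L$ without containing a window. Every interval of $r$ positions lies within $[1,i+r-1]$ or within $[i,L]$, so any such left and right extensions combine to a detector in $D(S)$. Hence $m$ is positive if and only if some $i$ passes both tests. ∎

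## 4. NON-EXHAUSTIVE NEGATIVE SELECTION

The goal of this section is the following theorem.

**Theorem 3.** *For every fixed alphabet there is a randomized algorithm that, on input $(S,M,r,n)$, runs in expected time*
$$O\bigl((|S|+|M|)L+\log n\bigr).$$
*It outputs "undefined" if $D(S)=\emptyset$. Otherwise it outputs a labeling of $M$ with exactly the same distribution as that of sampling negative selection with $n$ $r$-contiguous detectors.*

Let $G$ be obtained from $G_{S\cup M}$ by deleting the windows contained in strings of $S$, and then all vertices on no full path. This takes time $O(N)$. The full paths of $G$ correspond to $D(S)$, and from now on we assume $Z=|D(S)|>0$. Let $W_m$ be the set of remaining window vertices of $m$. A detector matches $m$ if and only if its path meets $W_m$.

### 4.1 Counting detectors

Let $f(v)$ be the number of paths from the source to $v$, and $g(v)$ the number from $v$ to the sink. A uniform full path visits $v$ with probability $p_v=f(v)g(v)/Z$. For a set $A$ of window vertices, let $\mu(A)$ be the probability that it meets $A$. Sorting the paths by their last vertex in $A$ gives
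$$\mu(A)=\frac1Z\sum_{v\in A}f(v)\,g_A(v),\tag{1}$$
where $g_A(v)$ counts the paths from $v$ to the sink that avoid $A$ after $v$.

All these path counts are at most $\sigma^L$. They are computed in topological order with $O(N)$ additions and no subtractions. In floating point arithmetic with $b$-bit mantissas, $b\ge2\log_2N$, their relative error is therefore $O(N2^{-b})$. The exponents fit in a word. So for any constant $c$, we obtain all counts and $\mu(A)$ with relative error $N^{-c}$ in time $O(N)$. Taking $M=\{m\}$ and $A=W_m$ proves the following.

**Theorem 4.** *The distance $\delta(S,m)$ can be computed exactly with $O((|S|+1)L)$ arithmetic operations on integers of $O(L)$ bits. For every constant $c$, it can be computed with relative error $N^{-c}$ in deterministic time $O((|S|+1)L)$.*

### 4.2 Sampling matching detectors

#### 4.2.1 Exact random choices

Approximate counts suffice for exact sampling if exact arithmetic is used as a rare fallback, as in Denise and Zimmermann [5]. We need the following routines.

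*Coins.* The biases that we use directly are quotients of products of $O(1)$ integers of $O(N)$ bits. Each of these integers is a path count, a counter, a power of two, or an explicitly stored number. After $O(N)$ preprocessing, such a bias $p$ is available with error $N^{-3}$ in constant time. It can be computed exactly in time $O(N^3)$. To flip the coin, compare $p$ with a uniform $\xi\in[0,1]$. The approximation and the first $O(\log N)$ bits of $\xi$ decide the comparison except with probability $O(N^{-3})$. In that case, compute $p$ exactly and draw further bits as needed. The coin is exact and takes expected time $O(1)$.

*Fixed distributions.* Given positive probabilities $\pi_1,\dots,\pi_h$ of this form with sum 1 and $h=O(N)$, build a table with $c_j$ copies of $j$, where $h\pi_j\le c_j\le h\pi_j+2$. Pick a uniform entry $j$, accept it with probability $h\pi_j/c_j$, and repeat until acceptance. The table is built in time $O(h)$, and the expected number of attempts is at most three.

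*Random paths.* Following each edge $u\to u'$ with probability $g(u')/g(u)$ gives a uniform path to the sink. Walking backwards with $f$ in place of $g$ gives a uniform path from the source. With two tables per vertex, each step takes expected time $O(1)$.

*Poisson variables.* Draw $k\ge0$ with probability $2^{-k-1}$, and accept it if coins with biases $1/2,\dots,1/k$ all succeed. Repeating until acceptance gives $\mathrm{Poi}(1/2)$ in expected constant time (cf. [9]). By summing, we obtain $\mathrm{Poi}(2^s)$ in expected time $O(2^s)$ for integers $s\ge0$.

#### 4.2.2 Probes

We adapt the union sampler of Karp, Luby and Madras [11]. For $v\in A$, a *probe at $v$* follows a uniform path from $v$ towards the sink. It aborts as soon as it reaches another vertex of $A$. If it reaches the sink, it prepends a uniform path from the source to $v$ and returns the full path. Thus each full path whose last vertex in $A$ is $v$ is returned with probability $1/(Zp_v)$, and no other path is returned.

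**Lemma 2.** *If $\kappa_v$ is the expected time of a probe at $v$, then*
$$\sum_{v\in A}p_v\le L\mu(A)\qquad\text{and}\qquad\sum_{v\in A}p_v\kappa_v=O(L\mu(A)).$$

*Proof.* The first bound holds because a full path visits at most $L$ windows.

For the second, imagine that the probe chooses a uniform full path $P$ through $v$ in advance. Let $c(v,P)\ge1$ be the number of edges it traverses. Then
$$\sum_{v\in A}p_v\kappa_v=O\Bigl(\frac1Z\sum_P\ \sum_{v\in A\cap P}c(v,P)\Bigr).$$
For fixed $P$, the aborted probes traverse edge-disjoint parts of $P$, and the one successful probe traverses $P$ once. So the inner sum is at most $2(3L+3)$ if $P$ meets $A$, and zero otherwise. ∎

**Lemma 3.** *Let $A\ne\emptyset$. After $O(|A|)$ further preprocessing, a uniform full path meeting $A$ can be drawn in expected time $O(L)$.*

*Proof.* Put $U=\sum_{v\in A}p_v$. Choose $v$ with probability $p_v/U$, probe at $v$, and repeat until a path is returned. One attempt returns each path meeting $A$ with probability $1/(ZU)$. The number of attempts is therefore geometric with mean $U/\mu(A)$. By Lemma 2, an attempt has expected cost $O(L\mu(A)/U)$. Wald's identity gives the bound. ∎

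**Corollary 1.** *Let $1/N\le\varepsilon\le1/2$ and $0<\eta\le1/2$. With probability at least $1-\eta$, all distances $\delta(S,m)$, $m\in M$, can be estimated within a factor $1\pm\varepsilon$ in expected time*
$$O\bigl(|S|L+|M|L\,\varepsilon^{-2}\log(|M|/\eta)\bigr).$$

*Proof.* If $W_m=\emptyset$, the distance is zero. Otherwise apply Lemma 3 with $A=W_m$. The number of attempts has mean $U/\delta(S,m)$, and its variance is at most the square of its mean. By Chebyshev's inequality, the average over $O(\varepsilon^{-2})$ draws has relative error at most $\varepsilon/4$ with probability at least $3/4$. The median of $O(\log(|M|/\eta))$ such averages fails with probability at most $\eta/|M|$. We return $U$ divided by this median. ∎

### 4.3 Simulation in linear time

A monitor string is *open* until it has been labeled positively. We maintain the *active set* $A$, the union of the sets $W_m$ of all open strings. To *register* a path, we label every open string whose set $W_m$ it meets, and update $A$.

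Each window keeps a list of its monitor strings and a count of the open ones. The list is scanned only when the window is hit while active, which happens at most once. So registering costs $O(L)$ per path, plus $O(|M|L)$ in total.

**Lemma 4.** *Fix the current set of open strings. Let $u_t$ be the expected value of $\mu(A)$ after registering $t$ further independent uniform full paths. Then $u_0\ge u_1\ge\cdots$ and $\sum_{t\ge0}u_t\le|M|$.*

*Proof.* The active set only shrinks. Moreover, $u_t$ is the probability that path $t+1$ labels an open string, and at most $|M|$ paths can do so. ∎

The algorithm is shown in Figure 1. It draws detectors one by one until $\mu(A)\le1/2$. It then simulates batches of doubling size, and produces only those detectors of a batch that meet $A$.

```
LinearNegativeSelection(S, M, r, n).
 1  build G; if it has no full path, output 'undefined' and stop
 2  while n > 0 and the estimate of μ(A) exceeds 2/5 do
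 3      register min{n,|M|} uniform paths; subtract this number from n
 4  if n > 0 then
 5      A₀ ← A;  J ← ⌊log₂ n⌋
 6      for j = 0,...,J, as long as A is nonempty, do
 7          B ← 2^j if j < J, and B ← n − 2^J + 1 otherwise
 8          for each v in A, run Poi(2·B·p_v) probes at v
 9          keep each returned path with probability −ln(1−μ(A))/(2μ(A))
10          visit the kept paths in random order; accept each with
              probability 1 − h/B, where h paths of this batch
              have been accepted so far
11          register the accepted paths
12  label all open strings negatively
```

**Figure 1:** Exact simulation of sampling negative selection. The estimate in line 2 comes from (1) and has error at most $1/15$. Lines 8 and 9 are implemented as described below.

*Proof of Theorem 3.* Line 3 simulates detectors directly. The batch sizes satisfy $1\le B\le2^j$ and sum to the number of remaining detectors. Detectors that miss the active set at the start of their batch have no effect. Hence correctness follows by induction over the batches from the first claim.

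*Claim 1.* Given $A$, the paths accepted in a batch are distributed as those among $B$ independent uniform full paths that meet $A$.

*Proof.* Write $\mu=\mu(A)$. The test in line 2 ensures $\mu\le\mu(A_0)\le1/2$. By Poisson splitting, line 8 returns each path meeting $A$ an independent $\mathrm{Poi}(2B/Z)$ number of times. After line 9 and a random permutation, we therefore have $\mathrm{Poi}(-B\ln(1-\mu))$ independent uniform paths meeting $A$.

Line 10 is equivalent to throwing these paths into $B$ bins uniformly and accepting the first path in each bin. Each bin receives an independent $\mathrm{Poi}(-\ln(1-\mu))$ number of paths, so it is occupied with probability $\mu$. The number of accepted paths is thus binomial with parameters $B$ and $\mu$, and these paths are independent and uniform among those meeting $A$. This proves the claim.

*Claim 2.* Lines 2–3 take expected time $O(N)$.

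*Proof.* One iteration takes expected time $O(N)$. For $i\ge1$, iteration $i+1$ occurs only if $\mu(A)>1/3$ after $i|M|$ paths. By Markov's inequality, this has probability at most $3u_{i|M|}$. Lemma 4 gives $\sum_{i\ge1}u_{i|M|}\le|M|^{-1}\sum_{t\ge1}u_t\le1$. So the expected number of iterations is at most four.

*Claim 3.* After $O(N)$ preprocessing, the coin in line 9 can be flipped in expected time $O(L)$, without computing $\mu=\mu(A)$.

*Proof.* Evaluate (1) and prepare Lemma 3 once, for $A_0$. Flip a coin with bias $2\mu(A_0)\le1$, and independently draw a uniform path meeting $A_0$. Since $A\subseteq A_0$, the probability that the coin succeeds and the path meets $A$ is $2\mu$. This gives a coin with bias $2\mu$ in expected time $O(L)$.

We now use the standard simulation of a power series by coins (see [9]). Draw $\gamma\ge1$ with probability $2^{-\gamma}$. Flip one coin with bias $1/\gamma$ and $\gamma-1$ coins with bias $2\mu$. They all succeed with probability
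$$\sum_{\gamma\ge1}2^{-\gamma}\,\frac{(2\mu)^{\gamma-1}}{\gamma}=\frac{-\ln(1-\mu)}{2\mu}.$$
The expected value of $\gamma$ is 2, which proves the claim.

*Claim 4.* Apart from a total expected overhead of $O(N)$, line 8 of batch $j$ can be executed in expected time $O(2^jL\mu(A))$, given $A$.

*Proof.* The probes themselves cost $\sum_{v\in A}2Bp_v\kappa_v=O(2^jL\mu(A))$ by Lemma 2. We must determine their numbers without inspecting every active vertex in every batch.

For each $v\in A_0$, use the approximation of $p_v$ to choose an integer $j_v\ge0$ with $p_v\le2^{-j_v}\le4p_v$. We give $v$ an independent $\mathrm{Poi}(2^{j+1-j_v})$ number of *tickets* for each batch $j$. If $v$ is active in that batch, each ticket starts a probe with probability $Bp_v2^{j_v-j}\le1$. The number of probes is then $\mathrm{Poi}(2Bp_v)$, as required.

The tickets for all batches $j<j_v$ are drawn in advance. Create $\mathrm{Poi}(2)$ tickets and assign each to batch $j_v-\gamma$, where $\gamma\ge1$ has probability $2^{-\gamma}$. Discard tickets whose batch is outside $[0,J]$, and store the others in one list per batch. By Poisson splitting, the resulting counts are independent and have the required means. In particular, the tickets of a batch are independent of the active set at its start. Creating and later inspecting these tickets costs expected time $O(1)$ per vertex.

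In batch $j_v$, the vertex $v$ joins a list that is scanned in every batch. It leaves this list the first time it is found inactive. While $v$ is active, its tickets for batch $j\ge j_v$ are drawn directly, in expected time $O(2^{j-j_v})=O(2^jp_v)$. By Lemma 2, these costs sum to $O(2^jL\mu(A))$. Maintaining the lists costs $O(|A_0|+J)=O(N)$ in total. This proves the claim.

A batch returns $2B\mu(A)$ paths in expectation, and lines 9–11 spend expected time $O(L)$ on each. The batch sizes $2^j$ are stored by their exponents, and the last batch size is computed once. Now apply Lemma 4 to the open strings at line 5. Batch $j$ is preceded by batches of total size $2^j-1$, so by Claim 1 the expected value of $\mu(A)$ at its start is $u_{2^j-1}$. By monotonicity,
$$\sum_{j\ge0}2^ju_{2^j-1}\ \le\ u_0+2\sum_{j\ge1}\ \sum_{t=2^{j-1}}^{2^j-1}u_t\ \le\ 2|M|.$$
All batches together therefore take expected time $O(N+|M|L)=O(N)$. ∎

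### 4.4 Hardness of computing all distances

Applying Theorem 4 to each monitor string takes $O((|S|+1)|M|L)$ arithmetic operations. We give evidence that this quadratic behaviour is inherent in exact counting.

The *$k$-cycle hypothesis* (see [13, Hypothesis 1.2]), which we use for directed graphs, states that for every $\varepsilon>0$ there is a $k$ such that cycles of length $k$ in graphs with $E$ edges cannot be detected in time $O(E^{2-\varepsilon})$.

We also use a result of Burckel, Gioan and Thomé [4, Theorem 12]. For a finite set $\Gamma$, every map $\Gamma^\ell\to\Gamma^\ell$ is a composition of $5\ell-4$ maps, each of which changes only one fixed coordinate. Their construction consists of two Beneš routings and one explicit pass. When $|\Gamma|$ is a fixed power of two, it takes time $|\Gamma|^\ell\ell^{O(1)}$.

**Theorem 5.** *Assume the $k$-cycle hypothesis. For every $0<\varepsilon<1$ there is a fixed alphabet over which the exact values $\delta(S,m)$, $m\in M$, cannot all be computed in time $O(N^{2-\varepsilon})$.*

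*Proof.* Choose a power of two $q\ge2$ with $(2-\varepsilon)\log_q(q+1)<2-\varepsilon/2$. Let $|\Gamma|=q$ and $\Sigma=\Gamma\cup\{\#\}$. Suppose that an algorithm with the stated running time exists over $\Sigma$, and fix any $k$. Color-coding [2] reduces the detection of a $k$-cycle to $O(\log E)$ tests for a closed walk of length $k$ in a subgraph. We show how to perform such a test.

After removing isolated vertices, the graph has at most $2E$ vertices. Let $\ell$ be least with $q^\ell>2E$. Encode the vertices injectively in $\Gamma^\ell$, leaving some word $\bot$ unused. Separately, encode the edges injectively in $\Gamma^\ell$. Let $\alpha$ and $\beta$ map the code of an edge to the codes of its start and end vertex, and map all other words to $\bot$.

Following the relation $\alpha^{-1}$ and then $\beta$ from a vertex amounts to following an edge. Repeat this $k$ times and decompose $\alpha$ and $\beta$ by [4]. We obtain relations $Q_1,\dots,Q_K$ on $\Gamma^\ell$, with $2\le K=O(k\ell)$, each of which relates only words that agree outside one fixed coordinate. Let $Q_0$ and $Q_{K+1}$ be the identity.

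Set $r=\ell+1$ and $L=(K+3)\ell$. Call a string $x^0x^1\dots x^{K+2}$, with $x^j\in\Gamma^\ell$, *valid* if $(x^j,x^{j+1})\in Q_j$ for all $j$. Validity can be expressed by tests on segments of length $r$. Indeed, the segment starting at coordinate $c$ of $x^j$ ends at coordinate $c$ of $x^{j+1}$. If $c$ is not the coordinate that $Q_j$ may change, we test that its first and last letters are equal. Given these equalities, the segment for the remaining coordinate determines both $x^j$ and $x^{j+1}$, and there we test $Q_j$.

Let $S$ consist of all strings $\#^{i-1}w\,\#^{L-r-i+1}$, where $w\in\Sigma^r$ contains $\#$ or fails the test at position $i$. Every other segment of length $r$ in such a string contains $\#$. Hence $D(S)$ is exactly the set of valid strings. It is nonempty: some word encodes no edge, so $\alpha^{-1}$ followed by $\beta$ relates $\bot$ to itself.

For each vertex code $v$, put three strings into $M$:
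$$m'_v=v\,v_1\,\#^{L-r},\qquad m''_v=\#^{L-r}\,v_\ell\,v,\qquad m_v=v\,v_1\,\#^{L-2r}\,v_\ell\,v.$$
Note that $L>2r$. A valid string matches $m'_v$ if and only if $x^0=v$. It matches $m''_v$ if and only if $x^{K+2}=v$, and it matches $m_v$ if and only if at least one of these holds. Thus $v$ lies on a closed walk of length $k$ if and only if
$$\delta(S,m_v)<\delta(S,m'_v)+\delta(S,m''_v).$$

We have $L=O(k\log^2E)$, $|S|\le L(q+1)^{\ell+1}$ and $|M|\le6E$. The instance therefore has size $E^{\log_q(q+1)}\log^{O(1)}E$ and is constructed within this time. By the choice of $q$, we detect $k$-cycles in time $O(E^{2-\varepsilon/2})$. Since $k$ was arbitrary, this contradicts the hypothesis. ∎

## 5. CONCLUSIONS AND FUTURE WORK

For $r$-contiguous detectors over a fixed alphabet, both forms of negative selection take time proportional to the length of their input. The bound is deterministic in the exhaustive case. In the non-exhaustive case it holds in expectation, and the simulation preserves all correlations between the labels. Under the $k$-cycle hypothesis, sampling these labels is strictly easier than computing the exact detector sampling distances.

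The alphabet in Theorem 5 grows as $\varepsilon$ decreases, and we do not know whether the same lower bound holds for binary strings. Another question concerns other detector types. The proof of Theorem 3 only needs a small acyclic graph with short paths in which matching a string means visiting one of a few designated vertices. It would be useful to know which matching rules admit such graphs.
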